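# Production planning with several goods: How far the clearance threshold is monotone in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm with a large initial inventory sells part of it at once and keeps only a threshold quantity. Chazal, Jouini and Tahraoui (2008) proved this for one good and asked whether the threshold increases with the planning horizon. We study this question for any number of goods, in a deterministic, time-invariant convex model where the revenue in excess of clearance value is bounded. The carrying cost of the threshold vector never decreases, which gives a positive answer for one good. We then construct firms which show the limits of this law. Finitely many distinct positive vectors are the thresholds of some firm at some increasing horizons if and only if none is dominated by a convex combination of its predecessors. On a compact interval of horizons, the thresholds of all goods but one can approximate arbitrary positive continuous functions. Finally, with two or more goods, all thresholds can grow more than proportionally to the horizon, which is impossible with one good. We compute the largest excess factor in the limit where the shorter horizon tends to zero. Its supremum over discount rates is 4/3.

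*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory clearance; Comparative dynamics; Rationalizability

## 1. Introduction

Consider a firm which manufactures, stores and markets several goods over a period $[0,T]$, and which starts with more inventory than it wants. It can dispose of any quantity immediately at fixed clearance prices. What it keeps will fetch better prices, but must be stored in the meantime. We ask how the vector $\bar s(T)$ of retained quantities depends on $T$.

The model belongs to the line of work begun by Arrow et al. (1958), in which Pekelman (1974) and Feichtinger and Hartl (1985) made sales a decision of the firm. For one good, Chazal et al. (2003) showed that an optimal plan exists once a bulk sale is allowed at time 0. With a convex storage cost, Chazal et al. (2008) proved that this sale brings the inventory down to a threshold, which they obtained from a backward integro-differential equation. They suggested on economic grounds that a shorter period should give a lower threshold, and left this open, along with the finiteness of the threshold. We know of no published answer. Their analysis orders the solutions of a scalar equation, and uses the fact that the inventory never rises. Neither tool is available when goods interact.

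We work with a strictly concave revenue whose excess over clearance value is bounded, a strictly convex superlinear production cost, and a convex increasing storage cost. We consider only initial inventories that are abundant in every good. We first show that the *carrying cost* of $\bar s(T)$, that is, its storage cost plus the interest on its clearance value, is non-decreasing in $T$. This settles the monotonicity question for one good. Our main results determine how much more can be said.

First, the law implies that a new threshold is never dominated by a convex combination of earlier ones. We prove that this is the only restriction on the order in which finitely many positive thresholds appear. This remains so if the goods have independent markets and production lines, and interact only through storage.

Second, we prescribe the horizons. The thresholds of all goods but one can follow any positive continuous functions on a compact interval, up to an arbitrarily small uniform error and exactly at finitely many horizons. Monotonicity good by good thus fails completely as soon as there are two goods.

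Third, we measure how fast thresholds can grow. With one good, passing from $T'$ to $T>T'$ multiplies the threshold by at most $T/T'$. With several goods, every coordinate can be multiplied by more. As $T'\to0$, the best possible factor is asymptotic to $\kappa T/T'$, for an explicit $\kappa\in(1,4/3)$ that depends only on the product of $T$ and the discount rate. Two goods suffice to approach it.

The first result is a rationalizability theorem in the sense of Afriat (1967). Hull conditions of this kind, and convex functions built on nested convex sets, are familiar from the theory of concave utility on finite sets (Richter and Wong, 2004). The additional task here is to make the given points solve a continuous-time control problem. The second result is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio (1986); see also Mitra and Sorger (1999). Those papers deal with infinite-horizon policy functions, for which the discount factor restricts what can be rationalized. Our constructions work at every positive discount rate.

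Section 2 sets out the model and Section 3 proves the monotonicity law. The three main results are stated in Section 4 and proved in Section 5. The appendices contain the compactness arguments and the link with the one-good model.

## 2. The model formulation

There are $n\ge1$ goods. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. We write $|z|=\sum_i|z_i|$ and measure distances in this norm. The discount rate $\lambda>0$ is fixed throughout, and
$$\Lambda(t)\triangleq\int_0^t e^{-\lambda u}\,du .$$

Given an initial inventory $s_0\in\mathbb R^n_+$, a plan consists of a bulk sale $\alpha\in\mathbb R^n_+$ and integrable sales and production rates $x,y:[0,T]\to\mathbb R^n_+$ such that
$$S(t)\triangleq s_0-\alpha+\int_0^t(y-x)\,du\ge0,\qquad t\in[0,T].$$
Thus $S(0)$ is the inventory after the bulk sale. The firm maximizes
$$\mathcal F(\alpha,x,y)=m\cdot\alpha+\int_0^Te^{-\lambda t}\,[\pi(x)-c(y)-s(S)]\,dt. \tag{1}$$
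A *firm* is a triple $(\pi,c,s)$ satisfying the following conditions.

**Standing assumption (H).** The functions $\pi,c,s$ are continuous on $\mathbb R^n_+$ and vanish at $0$. Moreover:

(i) $\pi(x)=m\cdot x+\pi_0(x)$, where $m\in\mathbb R^n_+$ and $\pi_0$ is bounded, non-decreasing and strictly concave;

(ii) $c$ is non-decreasing and strictly convex, and $c(y)/|y|\to\infty$ as $|y|\to\infty$;

(iii) $s$ is convex and strictly increasing in each coordinate.

Let $M=\sup\pi_0+\max_y(m\cdot y-c(y))$. We define the carrying cost $k$, and the loss $\ell$ attached to a depletion rate $d\in\mathbb R^n$, by
$$k(S)\triangleq s(S)+\lambda m\cdot S,\qquad \ell(d)\triangleq\min_{x,y\ge0,\ x-y=d}\{M-\pi_0(x)-m\cdot y+c(y)\}. \tag{2}$$
The function $k$ has the properties in (iii), so its sublevel sets are bounded. The minimum in (2) is attained at a unique point. The function $\ell$ is finite, non-negative, non-increasing and strictly convex, hence positive. It satisfies $\ell(r\mathbf 1)\to0$ as $r\to\infty$. Since $y\ge d^-$ in (2), it is bounded below by a superlinear function of $|d^-|$.

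A *path* is an absolutely continuous map $S:[0,T]\to\mathbb R^n_+$, with no condition at the endpoints. Set
$$I_T(S)\triangleq\int_0^Te^{-\lambda t}\,[\ell(-\dot S)+k(S)]\,dt,\qquad L(T)\triangleq\inf_S I_T(S),\qquad L(0)=0 .$$
Restricting paths to shorter intervals shows that $L$ is non-decreasing.

**Lemma 1.** *For every $T>0$, $I_T$ has a unique minimizer $S^T$, and $S^T(T)=0$.*

**Proof.** See Appendix A. □

We call $\bar s(T)\triangleq S^T(0)$ the *threshold*.

**Theorem 2.** *If $s_0\ge\bar s(T)$, there is a unique optimal plan, and its bulk sale is $\alpha=s_0-\bar s(T)$.*

**Proof.** Integrating $e^{-\lambda t}m\cdot(x-y)=-e^{-\lambda t}m\cdot\dot S$ by parts gives
$$\mathcal F=m\cdot s_0-e^{-\lambda T}m\cdot S(T)+\int_0^Te^{-\lambda t}[\pi_0(x)+m\cdot y-c(y)-k(S)]\,dt .$$
Hence $\mathcal F\le m\cdot s_0+M\Lambda(T)-L(T)$. Equality holds exactly when $S=S^T$ and $(x,y)$ attains the minimum in (2) for $d=-\dot S^T$, almost everywhere. These rates are integrable because $c(y)-m\cdot y\le\ell(d)$. Together with $\alpha=s_0-\bar s(T)$, they form a plan. □

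## 3. Characterization of the carrying cost of the threshold

### 3.1. The monotonicity law

Define $\mathcal L$ on $[0,1/\lambda)$ by $\mathcal L(\Lambda(T))=L(T)$.

**Proposition 3.**

1. *The function $\mathcal L$ is convex. If it is affine on $[\Lambda(T_0),\Lambda(T_1)]$, where $0<T_0<T_1$, then $\bar s(T_0)=\bar s(T_1)$.*
2. *The function $L$ is differentiable on $(0,\infty)$, and*
$$k(\bar s(T))=\dot L(T)+\lambda L(T). \tag{3}$$

**Proof.** 1. Let $0\le T_0<T_1$ and $\mu\in(0,1)$. For $t\in[T_0,T_1]$, define $\tau(t)$ by
$$\Lambda(\tau(t))=(1-\mu)\Lambda(T_0)+\mu\Lambda(t).$$
Then $e^{-\lambda\tau}\dot\tau=\mu e^{-\lambda t}$, and $\dot\tau(t)=\mu/(\mu+(1-\mu)e^{\lambda(t-T_0)})$ decreases from the value $\mu$. Define $S$ on $[0,\tau(T_1)]$ by
$$S=(1-\mu)S^{T_0}+\mu S^{T_1}\ \text{ on }[0,T_0),\qquad S(\tau(t))=\dot\tau(t)S^{T_1}(t)\ \text{ for }t\in[T_0,T_1].$$
The two pieces match because $S^{T_0}(T_0)=0$. On the second piece,
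$$S(\tau(t))\le S^{T_1}(t),\qquad -\dot S(\tau(t))=-\dot S^{T_1}(t)-\frac{\ddot\tau(t)}{\dot\tau(t)}S^{T_1}(t)\ge-\dot S^{T_1}(t).$$
Using the convexity of $\ell$ and $k$ on the first piece and their monotonicity on the second, we obtain
$$L(\tau(T_1))\le(1-\mu)L(T_0)+\mu L(T_1).$$
This is the convexity of $\mathcal L$. Equality forces $S^{T_1}=0$ on $[T_0,T_1]$, since $k$ is strictly increasing. It also forces $\dot S^{T_0}=\dot S^{T_1}$ a.e. on $[0,T_0]$, since $\ell$ is strictly convex. The two paths then have the same initial value.

2. By item 1, $L$ has one-sided derivatives with $\dot L_-\le\dot L_+$. Let $a=\bar s(T)$. If we precede $S^T$ by a phase of length $\delta$ with depletion rate $r\mathbf 1$, we get
$$L(T+\delta)\le\delta\,[\ell(r\mathbf 1)+k(a+r\delta\mathbf 1)]+e^{-\lambda\delta}L(T).$$
Letting $\delta\to0$ and then $r\to\infty$ yields $\dot L_+(T)+\lambda L(T)\le k(a)$. If instead we remove an initial phase from $S^T$, we get
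$$L(T)\ge\int_0^\delta e^{-\lambda t}k(S^T)\,dt+e^{-\lambda\delta}L(T-\delta),$$
so that $\dot L_-(T)+\lambda L(T)\ge k(a)$. These two inequalities and $\dot L_-\le\dot L_+$ prove (3). □

Formula (3) is the Hamilton–Jacobi equation at the point where the shadow prices equal the clearance prices.

**Theorem 4.** *If $0<T'<T$, then either $\bar s(T')=\bar s(T)$ or $k(\bar s(T'))<k(\bar s(T))$.*

**Proof.** With $\xi=\Lambda(T)$, formula (3) reads
$$k(\bar s(T))=\lambda\mathcal L(\xi)+(1-\lambda\xi)\dot{\mathcal L}(\xi). \tag{4}$$
With $\xi'=\Lambda(T')$, the difference $k(\bar s(T))-k(\bar s(T'))$ therefore equals
$$\lambda\big[\mathcal L(\xi)-\mathcal L(\xi')-\dot{\mathcal L}(\xi')(\xi-\xi')\big]+(1-\lambda\xi)\big[\dot{\mathcal L}(\xi)-\dot{\mathcal L}(\xi')\big].$$
This is positive unless $\mathcal L$ is affine on $[\xi',\xi]$. In that case the thresholds coincide by Proposition 3. □

The next two estimates will let us locate the threshold from bounds on $L$.

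**Corollary 5.** *For $0<T<T^+$,*
$$\ell\!\left(\frac{\bar s(T)}{\Lambda(T)}\right)\le k(\bar s(T))\le\frac{L(T^+)}{\Lambda(T^+)-\Lambda(T)}. \tag{5}$$
*In particular, $\bar s(T)\neq0$.*

**Proof.** Let $\xi=\Lambda(T)$ and $\xi^+=\Lambda(T^+)$. In (4), bound $\dot{\mathcal L}(\xi)$ by the slopes of the chords over $[0,\xi]$ and $[\xi,\xi^+]$. This gives
$$\frac{L(T)}{\xi}\le k(\bar s(T))\le\frac{(1-\lambda\xi)L(T^+)-(1-\lambda\xi^+)L(T)}{\xi^+-\xi},$$
and the upper bound in (5) follows. Integration by parts shows that $\int_0^Te^{-\lambda t}(-\dot S^T)\,dt\le\bar s(T)$. Hence $L(T)/\xi\ge\ell(\bar s(T)/\xi)$, by Jensen's inequality and the monotonicity of $\ell$. □

### 3.2. The one-good case

**Proposition 6.** *Let $n=1$, and replace (H) by the standing assumptions of Chazal et al. (2008). Let $\bar s_0(T)$ be the threshold of that paper.*

1. *If $\pi(x)-\dot\pi(\infty)x$ is unbounded, then $\bar s_0(T)=\infty$ for all $T$.*
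2. *Otherwise $\bar s_0(T)$ is finite and non-decreasing, and $\bar s_0(T)/T$ is non-increasing.*

**Proof.** See Appendix B. □

## 4. Construction of firms with prescribed thresholds

We call a firm *smooth* if $\pi$ is $C^\infty$ on $(0,\infty)^n$, $c$ is a sum of quadratic functions of one variable, and $s$ is $C^\infty$ and strictly convex. It has *independent markets* if, in addition, $\pi$ is a sum of functions of one variable. The proofs for this section are in Section 5.

### 4.1. The case of unspecified horizons

**Theorem 7.** *Let $a_1,\dots,a_J$ be distinct vectors in $(0,\infty)^n$. The following are equivalent.*

1. *There are a firm and horizons $0<T_1<\dots<T_J$ such that $\bar s(T_j)=a_j$ for all $j$.*
2. *No $a_j$ is less than or equal to a convex combination of $a_1,\dots,a_{j-1}$.*
3. *Whenever $0<T_1<\dots<T_J$ are such that every coordinate of $a_j/T_j$ is strictly decreasing in $j$, there is a smooth firm with independent markets such that $\bar s(T_j)=a_j$ for all $j$.*

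**Example.** As the horizon lengthens, a firm with two goods may retain $(2,2)$, then $(3,1)$, then $(1,3)$. No firm retains $(3,1)$, then $(1,3)$, then $(2,2)$, although any two of these observations are compatible.

### 4.2. The case of prescribed horizons

**Theorem 8.** *Let $0<T_-<T_+$ and let $\theta:[T_-,T_+]\to(0,\infty)^n$ be continuous. Assume that for each $T$ there is $\nu\in\mathbb R^n_+$ such that*
$$\frac uT\,\nu\cdot\theta(T)<\nu\cdot\theta(u)<\nu\cdot\theta(T),\qquad T_-\le u<T. \tag{6}$$
*Then, for every $\varepsilon>0$ and every finite set $E\subset[T_-,T_+]$, there is a smooth firm with*
$$|\bar s-\theta|\le\varepsilon\ \text{ on }[T_-,T_+],\qquad \bar s=\theta\ \text{ on }E.$$
*In particular, this holds for arbitrary positive continuous functions $\theta_1,\dots,\theta_{n-1}$ and $\theta_n(T)=\sqrt T$.*

Condition (6) is a strict form of the two monotonicity properties in Proposition 6. It asks for them only in value terms, at prices which may change with $T$.

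### 4.3. The fastest possible growth

Theorem 4 prevents all the thresholds from falling together. By analogy with Proposition 6, one might expect that the coordinates of $\bar s(T)/T$ cannot all rise together. This is false. For $T'<T$, let
$$g(T',T)\triangleq\max\{g\ge0:\ \bar s(T)\ge g\,\bar s(T')\},$$
and let $\Gamma_n(T',T)$ be the supremum of $g(T',T)$ over all firms with $n$ goods.

**Theorem 9.** *Let $n\ge2$ and $T>0$. Let $\rho\in(0,1)$ be the unique solution of*
$$\frac1\rho-1-2\ln\rho=\lambda T. \tag{7}$$
*Then*
$$\lim_{T'\downarrow0}\ \frac{T'}{T}\,\Gamma_n(T',T)=\kappa(\lambda T)\triangleq1+\frac{1-\rho}{\lambda T}.$$
*The limit is the same if only smooth firms are allowed. Moreover $1<\kappa<4/3$, and $\kappa(\lambda T)\to4/3$ as $\lambda T\to0$.*

In the extremal example with two goods, the goods are substitutes in demand. The first has an almost linear storage cost. The second can be stored almost free of charge, up to a capacity. Once that capacity binds, the firm keeps a large extra quantity of the first good and sells it very quickly, in order to save a little of the second.

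We do not determine $\Gamma_n(T',T)$ for fixed $T'$. Nor do we have a necessary and sufficient condition on the pairs $(T_j,a_j)$ when the horizons are observed.

## 5. Proofs of Theorems 7–9

### 5.1. Smooth firms with prescribed costs

**Lemma 10.** *Let $f_0,k_0:\mathbb R^n\to\mathbb R_+$ be convex and $K$-Lipschitz. Assume that $f_0$ is non-increasing and vanishes somewhere, and that $k_0$ is non-decreasing with $k_0(0)=0$. For every $\varepsilon>0$, there is a smooth firm such that*
$$\ell\ge f_0\ \text{ on }\mathbb R^n,\qquad \ell\le f_0+2\varepsilon\ \text{ on }\mathbb R^n_+,$$
$$k_0(S)-\varepsilon\le k(S)\le k_0(S)+\varepsilon(1+|S|)^2\ \text{ on }\mathbb R^n_+ .$$
*It has independent markets if $f_0$ is a sum of functions of one variable. For fixed $K$ and $\varepsilon$, the pair $(\ell,k)$ depends continuously on $(f_0,k_0)$ for uniform convergence.*

**Proof.** Let $\varphi$ be a smooth even probability density supported in $\{|z|\le\varepsilon/K\}$. Convolution with $\varphi$ preserves convexity, monotonicity and separability. It raises $f_0$ and $k_0$ by amounts between $0$ and $\varepsilon$. Put
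$$f(x)=(f_0*\varphi)(x)+\frac\varepsilon n\sum_ie^{-\sqrt{x_i}},\qquad \pi=f(0)-f,\qquad c(y)=\sum_i(Ky_i+y_i^2),$$
$$s(S)=(k_0*\varphi)(S)-(k_0*\varphi)(0)+\varepsilon\sum_i(S_i+S_i^2).$$
This is a smooth firm with $m=0$ and $k=s$. Since $\inf f=0$, we have
$$\ell(d)=\min\{f(x)+c(y):\ x,y\ge0,\ x-y=d\}.$$
The lower bound on $\ell$ follows from $f_0(d)\le f_0(x)+K|y|$, and the upper bound from the choice $y=0$. The other assertions can be read from the formulas. □

The choice $m=0$ is immaterial. For any $m\in\mathbb R^n_+$ and large $A$, the functions $A\pi+m\cdot x$, $Ac+m\cdot y$ and $As-\lambda m\cdot S$ define a smooth firm. Its costs are $(A\ell,Ak)$, so it has the same thresholds.

**Lemma 11.** *Let $(\ell_j,k_j)$ and $(\ell,k)$ come from firms, with thresholds $\bar s_j$ and $\bar s$. If $\ell_j\to\ell$ and $k_j\to k$ uniformly, then $\bar s_j(T)\to\bar s(T)$ for every $T>0$.*

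**Proof.** See Appendix A. □

### 5.2. Proofs of Theorems 7 and 8

Fix $0<T_1<\dots<T_J$. For a family $b=(b_1,\dots,b_J)$ of vectors, put
$$P_j(b)=\operatorname{co}\{b_i:i\le j\}-\mathbb R^n_+,\qquad Q_j(b)=\operatorname{co}\{b_i/T_i:i\le j\}+\mathbb R^n_+ .$$
These closed convex sets increase with $j$. We will penalize inventories outside $P_j$ and depletion rates outside $Q_j$, with weights that grow rapidly with $j$.

**Proposition 12.** *Let $a_1,\dots,a_J\in(0,\infty)^n$. Assume that there are $\nu_j\in\mathbb R^n_+$ such that*
$$\frac{T_i}{T_j}\,\nu_j\cdot a_j<\nu_j\cdot a_i<\nu_j\cdot a_j,\qquad i<j. \tag{8}$$
*For every $\gamma>0$, there is a smooth firm such that, for all $j$, $\bar s(T_j)=a_j$ and*
$$\operatorname{dist}(\bar s(T),P_j(a))+\operatorname{dist}(\bar s(T),TQ_j(a))\le\gamma,\qquad 0<T\le T_j. \tag{9}$$
*If every coordinate of $a_j/T_j$ is strictly decreasing in $j$, the firm can be chosen with independent markets.*

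**Proof.** *Step 1.* Let $\mathcal B=\{b:|b_j-a_j|\le r\text{ for all }j\}$. Take $r>0$ so small that $r(1+T_J/T_1)\le\gamma/2$, and that every $b\in\mathcal B$ is positive and satisfies (8) with the same $\nu_j$. If $a_j/T_j$ is strictly decreasing, require the same of $b_j/T_j$.

For $b\in\mathcal B$ we have
$$P_j(b)\cap T_jQ_j(b)=\{b_j\}. \tag{10}$$
Indeed, suppose that
$$T_j\sum_{i\le j}\mu'_i\,b_i/T_i\le z\le\sum_{i\le j}\mu_ib_i$$
for probability vectors $\mu,\mu'$. Taking scalar products with $\nu_j$ and using (8) gives $\nu_j\cdot b_j\le\nu_j\cdot z\le\nu_j\cdot b_j$. One of these inequalities is strict unless $\mu_j=\mu'_j=1$. Hence $z=b_j$.

The sets in (10) depend continuously on $b$ in the Hausdorff distance. The non-negative points within distance 1 of $P_j(b)$ are bounded uniformly in $b$. By compactness, there is $\gamma'\in(0,\gamma/2]$ such that, for all $b\in\mathcal B$, all $j$ and all $z\ge0$,
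$$\operatorname{dist}(z,P_j(b))+\operatorname{dist}(z,T_jQ_j(b))\le\gamma'\ \Longrightarrow\ |z-b_j|\le r. \tag{11}$$

*Step 2.* Let $\delta\in(0,1]$ and $W\ge1$. For $b\in\mathcal B$, apply Lemma 10 with $\varepsilon=1$, $K=\sum_iW^i$ and
$$f_0=\sum_{i=1}^JW^i\operatorname{dist}(\cdot,Q_i(b)),\qquad k_0=\sum_{i=1}^JW^i\operatorname{dist}(\cdot,(1+\delta)P_i(b)).$$
Denote the resulting threshold by $\bar s_b$. If $b_i/T_i$ is decreasing, each $Q_i(b)$ is a translate of $\mathbb R^n_+$. Then $f_0$ is separable and the markets are independent.

In what follows, $C$ denotes constants which may depend on $\delta$, but not on $W$ or $b$. On the horizon $T^+=(1+\delta)T_j$, consider the path $S(t)=(T^+-t)b_j/T_j$. All the terms of index $i\ge j$ in $f_0$ and $k_0$ vanish along it. Therefore $L(T^+)\le CW^{j-1}$.

Let $T\le T_j$. The upper bound in (5) gives
$$W^j\operatorname{dist}(\bar s_b(T),(1+\delta)P_j(b))\le k(\bar s_b(T))+1\le CW^{j-1}.$$
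Since $\bar s_b(T)=\int_0^T(-\dot S^T)\,dt$, Jensen's inequality gives
$$W^j\operatorname{dist}(\bar s_b(T),TQ_j(b))\le\int_0^T\ell(-\dot S^T)\,dt\le e^{\lambda T}L(T^+)\le CW^{j-1}.$$
The Hausdorff distance between $(1+\delta)P_j(b)$ and $P_j(b)$ is at most $\delta\max_i|b_i|$. Choosing first $\delta$ small and then $W$ large, we obtain
$$\operatorname{dist}(\bar s_b(T),P_j(b))+\operatorname{dist}(\bar s_b(T),TQ_j(b))\le\gamma' \tag{12}$$
for all $b\in\mathcal B$, all $j$ and all $T\le T_j$.

*Step 3.* By Lemmas 10 and 11, the map
$$b\longmapsto\big(a_j+b_j-\bar s_b(T_j)\big)_{j\le J}$$
is continuous. By (11) and (12), it sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $b$, for which $\bar s_b(T_j)=a_j$ for all $j$. Replacing the sets $P_j(b),Q_j(b)$ in (12) by $P_j(a),Q_j(a)$ adds at most $r(1+T_J/T_1)$. This proves (9). □

**Proof of Theorem 7.** Assume item 1. Theorem 4 gives $k(a_1)<\dots<k(a_J)$. As $k$ is convex and increasing, item 2 follows.

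Assume item 2, and take horizons as in item 3. For $j\ge2$, the point $a_j$ lies outside $P_{j-1}(a)$. Strict separation gives a vector $\nu_j$ satisfying the second inequality in (8). It is non-negative because $P_{j-1}(a)$ is stable under subtraction of non-negative vectors. The first inequality in (8) holds because $a_i/T_i$ exceeds $a_j/T_j$ in every coordinate. Proposition 12 now yields item 3.

Finally, horizons as in item 3 always exist, so item 3 implies item 1. □

**Proof of Theorem 8.** Set
$$P(T)=\operatorname{co}\{\theta(u):T_-\le u\le T\}-\mathbb R^n_+,\qquad Q(T)=\operatorname{co}\{\theta(u)/u:T_-\le u\le T\}+\mathbb R^n_+ .$$
These closed sets depend continuously on $T$. The proof of (10) shows that $P(T)\cap TQ(T)=\{\theta(T)\}$. By compactness, there is $\gamma>0$ such that, for $z\ge0$ and $T,T'\in[T_-,T_+]$ with $|T-T'|\le\gamma$,
$$\operatorname{dist}(z,P(T'))+\operatorname{dist}(z,TQ(T'))\le\gamma\ \Longrightarrow\ |z-\theta(T)|\le\varepsilon .$$
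Take a grid $T_-=T_1<\dots<T_J=T_+$ of mesh at most $\gamma$ which contains $E$. Apply Proposition 12 to $a_j=\theta(T_j)$. Each $T$ lies within $\gamma$ of a grid point $T_j\ge T$. Since $P_j(a)\subset P(T_j)$ and $Q_j(a)\subset Q(T_j)$, estimate (9) gives $|\bar s(T)-\theta(T)|\le\varepsilon$.

For the last assertion, take $\nu=(0,\dots,0,1)$ in (6). □

### 5.3. Proof of Theorem 9

The upper bound rests on the following inequality. It shows that a firm which depletes its threshold stock too slowly incurs a loss comparable with the carrying cost of that stock.

**Proposition 13.** *Let $0<t_1<T$, and put*
$$v=T-t_1,\qquad w=\Lambda(t_1)-e^{-\lambda t_1}v,\qquad N=T+w .$$
*Assume that $w>0$. For every firm, the vector $a=\bar s(T)$ satisfies*
$$N^2\,\ell(a/N)\ge\big(w^2-e^{-\lambda t_1}v^2\big)\,k(a). \tag{13}$$

**Proof.** Define continuous functions $D$ and $B$ on $[0,T]$ by
$$D(t)=\begin{cases}e^{\lambda t}(w-\Lambda(t)),&t\le t_1,\\ t-T,&t\ge t_1,\end{cases}\qquad B(t)=T-t+D(t).$$
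On $(0,t_1)$ we have $\dot D=\lambda D-1=e^{\lambda t}(\lambda w-1)<0$. Thus $B$ decreases from $N$ to $0$ on $[0,t_1]$, and vanishes afterwards. On both $(0,t_1)$ and $(t_1,T)$,
$$\lambda D-1\le0,\qquad \lambda D-2-\dot B\le0. \tag{14}$$
On $(0,t_1)$, the function $e^{-\lambda t}B(t)$ is the derivative of $(T-t)\Lambda(t)+wt$. Therefore
$$\int_0^Te^{-\lambda t}B\,dt=v\Lambda(t_1)+wt_1=wT+e^{-\lambda t_1}v^2. \tag{15}$$

Write $S=S^T$ and $d=-\dot S$. For $\eta\in[0,1)$, set
$$\tau(t)=t+\eta(w-D(t)),\qquad S_\eta(\tau(t))=(1-\eta)S(t)+\eta B(t)\frac aN .$$
We have $\dot\tau=1-\eta-\eta\dot B>0$, so $S_\eta$ is a path on $[0,T+\eta w]$. Its depletion rate is the convex combination of $d$ and $a/N$ with weights $(1-\eta)/\dot\tau$ and $-\eta\dot B/\dot\tau$. Its value is a convex combination of $S(t)$, $a$ and $0$. Hence
$$L(T+\eta w)\le\int_0^Te^{-\lambda\tau}\Big\{(1-\eta)\ell(d)-\eta\dot B\,\ell(a/N)+\dot\tau\Big[(1-\eta)k(S)+\eta\frac BNk(a)\Big]\Big\}dt,$$
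with equality at $\eta=0$. Since $B$, $\dot B$ and $D$ are bounded, we may differentiate under the integral at $\eta=0$. We obtain
$$w\big(\dot L(T)+\lambda L(T)\big)\le\int_0^Te^{-\lambda t}\Big\{(\lambda D-1)\ell(d)+(\lambda D-2-\dot B)k(S)-\dot B\,\ell(a/N)+\frac BNk(a)\Big\}dt .$$
By (3), (14) and (15),
$$w\,k(a)\le N\ell(a/N)+\frac{wT+e^{-\lambda t_1}v^2}{N}\,k(a).$$
Multiplying by $N=T+w$ gives (13). □

**Proof of Theorem 9.** By (7),
$$\frac{\lambda T}{1-\rho}=\frac1\rho+\frac{-2\ln\rho}{1-\rho}.$$
The right-hand side exceeds 3, and tends to 3 as $\rho\to1$. This proves the assertions on $\kappa$.

Put $t^*=-(2/\lambda)\ln\rho$. At $t_1=t^*$, the quantities in Proposition 13 are
$$v^*=\frac{1-\rho}{\lambda\rho},\qquad w^*=\frac{1-\rho}{\lambda}=\rho v^*,\qquad N^*=\kappa(\lambda T)\,T .$$

*Step 1: the upper bound.* As $t_1$ increases, $w$ increases and $e^{-\lambda t_1/2}v$ decreases. They are equal at $t^*$. So, for $t_1\in(t^*,T)$,
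$$\beta\triangleq(w^2-e^{-\lambda t_1}v^2)/N^2>0 .$$
Consider any firm, and put $a=\bar s(T)$, $b=\bar s(T')$ and $g=g(T',T)$. Suppose that $g\ge N/\Lambda(T')$, so that $g>1$. By (13), (5) and the convexity of $k$,
$$\beta\,k(a)\le\ell(a/N)\le\ell(b/\Lambda(T'))\le k(b)\le k(a/g)\le k(a)/g .$$
As $k(a)>0$, it follows that $g\le1/\beta$. Consequently
$$\Gamma_n(T',T)\le\max\{N/\Lambda(T'),\,1/\beta\}.$$
Letting $T'\to0$ and then $t_1\downarrow t^*$ gives $\limsup T'\,\Gamma_n(T',T)\le N^*$.

*Step 2: a limiting linear problem.* Fix $t_0\in(0,t^*)$. Put
$$q=\Lambda(t^*)/\rho=(1+\rho)v^*,\qquad R=1+q/\Lambda(t_0),\qquad H=N^*-t_0,$$
and note that $t^*+q=N^*$. Let
$$d^0=(R,\dots,R,0),\qquad d^1=\mathbf 1,\qquad d^2=(0,\dots,0,1+\rho),$$
and let $Q=\operatorname{co}\{d^0,d^1,d^2\}+\mathbb R^n_+$. Define
$$h=\frac1{n-1}(1,\dots,1,0),\qquad p(t)=\Lambda(t)h+(0,\dots,0,q).$$
The products of $p(t)$ with $d^0,d^1,d^2$ are $R\Lambda(t)$, $\Lambda(t)+q$ and $\Lambda(t^*)+q$. Hence the map $d\mapsto p(t)\cdot d$ has a unique minimizer $d^*(t)$ on $Q$ for almost every $t$. It equals $d^0$ on $(0,t_0)$, $d^1$ on $(t_0,t^*)$, and $d^2$ on $(t^*,T)$.

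The path $S^*(t)=\int_t^Td^*\,du$ satisfies
$$S^*_n(0)=H,\qquad S^*_i(0)=t^*+\frac{q\,t_0}{\Lambda(t_0)}\ge N^*\quad(i<n). \tag{16}$$
Moreover, for every path with $S(T)=0$, integration by parts gives
$$\int_0^Tp\cdot(-\dot S)\,dt=\int_0^Te^{-\lambda t}h\cdot S\,dt+q\,S_n(0). \tag{17}$$

*Step 3: the firms.* Fix $\delta>0$. For small $T'$, put $T^+=(1+\delta)T'<H$. Apply Lemma 10 to $f_0=\operatorname{dist}(\cdot,Q)/T'$ and
$$k_0(S)=\frac1{n-1}\sum_{i<n}(S_i-T^+)^++T'(S_n-T^+)^++\frac1{T'}(S_n-H)^+ .$$
Both functions vanish along the path $(T^+-t)\mathbf 1$ on $[0,T^+]$, so $L(T^+)=O(\varepsilon)$. By (5), $k_0(\bar s(T'))\to0$ as $\varepsilon\to0$ with $T'$ fixed. We can therefore choose $\varepsilon\le T'$ such that
$$\bar s(T')\le(1+2\delta)\,T'\,\mathbf 1. \tag{18}$$
This defines one smooth firm for each small $T'$.

*Step 4: their thresholds at the horizon $T$.* Let $T'\to0$. Write $S=S^T$ and $d=-\dot S$ for the corresponding firm. Comparison with $S^*$ gives
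$$L(T)\le\int_0^Te^{-\lambda t}h\cdot S^*\,dt+o(1).$$
Since $\ell\ge f_0$ and $k(S)\ge h\cdot S-T^+-\varepsilon$, we deduce that
$$\int_0^T\operatorname{dist}(d,Q)\,dt\to0,\qquad \int_0^Te^{-\lambda t}h\cdot(S-S^*)\,dt\le o(1). \tag{19}$$
The path $(T+1-t)d^0$ shows that $L(T+1)$ stays bounded. By (5), so does $k(S(0))$. The last term of $k_0$ then gives $S_n(0)\le H+o(1)$. With (16), (17) and (19), this yields
$$\int_0^Tp\cdot(d-d^*)\,dt\le o(1).$$

Let $\hat d$ be the Euclidean projection of $d$ on $Q$. By (19), $d-\hat d\to0$ in $L^1$. The non-negative function $p\cdot(\hat d-d^*)$ therefore tends to $0$ in $L^1$. Every sequence $T'\to0$ has a subsequence along which this convergence holds a.e. For almost every $t$, the coordinates of $p(t)$ are positive and $d^*(t)$ is the unique minimizer on $Q\subset\mathbb R^n_+$. Thus $\hat d\to d^*$ a.e. along the subsequence. Fatou's lemma and (16) now give
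$$\liminf_{T'\to0}\ \bar s_i(T)\ge S_i^*(0)\ge H,\qquad i=1,\dots,n .$$
Together with (18), this shows that $\liminf T'g(T',T)\ge(N^*-t_0)/(1+2\delta)$. Since $t_0$ and $\delta$ can be taken arbitrarily small, the theorem follows. □

## Appendix A. Proofs of Lemmas 1 and 11

Let $\mathcal V$ be the set of right-continuous functions $S:(0,T)\to\mathbb R^n_+$ of bounded variation whose derivative has singular part $D^sS\le0$. Extend $I_T$ to $\mathcal V$ by letting $\dot S$ denote the density of the absolutely continuous part. We use two facts from Ambrosio et al. (2000, Theorem 2.34 and Proposition 3.92).

(a) Let $\ell\ge0$ be convex and lower semicontinuous, with recession function $\ell^\infty$. For a vector measure $\mu=\mu^a\,dt+\mu^s$ on an open interval, the functional $\int\ell(\mu^a)\,dt+\int\ell^\infty(d\mu^s/d|\mu^s|)\,d|\mu^s|$ is lower semicontinuous for weak* convergence.

(b) The Cantor part of the derivative of a function of bounded variation vanishes on each of its level sets.

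### A.1. Compactness

Let $S_j\in\mathcal V$, with $S_j(0+)$ and $I_T(S_j)$ bounded. By the superlinear lower bound on $\ell$, the functions $(\dot S_j)^+$ are uniformly integrable. Hence the $S_j$ and their total variations are uniformly bounded. By Helly's theorem, a subsequence converges a.e. to some $S\ge0$, and its derivatives converge weak*.

Here $\ell^\infty$ is $0$ on $\mathbb R^n_+$ and $+\infty$ elsewhere. Apply (a) to $-DS_j$ on each interval $(0,u)$, write $e^{-\lambda t}=e^{-\lambda T}+\lambda\int_t^Te^{-\lambda u}du$, and use Fatou's lemma. We obtain $S\in\mathcal V$ and $I_T(S)\le\liminf I_T(S_j)$ along the subsequence.

### A.2. Proof of Lemma 1

Let $S\in\mathcal V$ have finite cost. Put $t_0=\inf\{t:k(S(t))\le\ell(0)\}$, with $t_0=T$ if this set is empty. Let $\tilde S$ equal $S(t_0+\cdot)$ on $(0,T-t_0)$ and $0$ afterwards. Since $k(S)>\ell(0)$ before $t_0$,
$$I_T(S)-I_T(0)\ge e^{-\lambda t_0}\big(I_T(\tilde S)-I_T(0)\big).$$
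So either $\tilde S$ or the zero path costs no more than $S$. We may therefore take a minimizing sequence with $k(S(0+))\le\ell(0)$, and Section A.1 gives a minimizer $S$ in $\mathcal V$. Set $S(T)=0$.

Suppose that a coordinate $S_i$ jumps at some $t\in(0,T]$. The jump is downward, so $S_i$ is bounded away from $0$ on an interval $[u,t)$. Subtract a small constant from $S_i$ on this interval. The result lies in $\mathcal V$, has the same density $\dot S$, and has a strictly lower carrying cost. This is impossible, so $S$ is continuous on $(0,T]$.

Suppose next that $\nu=-D^sS_i$ is not zero. By (b), it charges an interval $[u,t)$ on which $S_i$ is bounded away from $0$. Subtracting a small multiple of $\nu((\cdot,t))$ from $S_i$ on $[u,t)$ gives the same contradiction.

Thus every minimizer in $\mathcal V$ is a path which vanishes at $T$. By the strict convexity of $\ell$, two minimizers have the same derivative, and so they coincide. □

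### A.3. Proof of Lemma 11

The differentiable convex functions $\mathcal L_j$ converge pointwise to the differentiable function $\mathcal L$, so their derivatives converge as well. By (4), $k(\bar s_j(T))\to k(\bar s(T))$. In particular, the sequence $\bar s_j(T)$ is bounded. Let $z$ be one of its limit points.

The optimal paths $S_j$ form a minimizing sequence for $I_T$. By Sections A.1 and A.2, we may pass to a subsequence along which $\bar s_j(T)\to z$ and $S_j\to S^T$ a.e. The uniform integrability of $(\dot S_j)^+$ gives $S_j(t)\le\bar s_j(T)+\omega(t)\mathbf 1$, where $\omega$ does not depend on $j$ and $\omega(0+)=0$. Hence $\bar s(T)\le z$. Since $k(z)=k(\bar s(T))$ and $k$ is strictly increasing, $z=\bar s(T)$. □

## Appendix B. Proof of Proposition 6

Let $x^*$ be the maximizer of $\pi-c$, and let $m=\dot\pi(\infty)$. Proposition 3 and Remark 4 of Chazal et al. (2008) give the following properties of the optimal plan.

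- We have $x\ge x^*\ge y$. The inventory $S$ is convex and non-increasing, and first vanishes at some $T_0\le T$.
- On $(0,T_0)$, the marginal revenue $z=\dot\pi(x)$ satisfies $\dot z=\lambda z+\dot s(S)$ and $-\dot S=\Delta(z)$. The function $\Delta$ is continuous, decreasing and independent of $T$.
- If $\alpha>0$, then $z(0+)=m$. If $T_0<T$, then $\dot S(T_0-)=0$.

1. If $\alpha>0$, then $z(t)\le m+Kt$ near $0$ for some $K$, so that $x(t)\ge\dot\pi^{-1}(m+Kt)$. The integrability of $x$ then implies
$$\int_{x^*}^\infty(\dot\pi(x)-m)\,dx=\int_m^{\dot\pi(x^*)}(\dot\pi^{-1}(z)-x^*)\,dz<\infty .$$
Hence no bulk sale ever occurs when $\pi(x)-mx$ is unbounded.

2. Add $(x^*)^2-((x^*-x)^+)^2$ to $\pi(x)$, and $((y-x^*)^+)^2$ to $c(y)$. The optimal plans are unchanged, because $x\ge x^*\ge y$, and (H) now holds. By Theorem 2, $\bar s_0(T)=\bar s(T)$ is finite. By Theorem 4, it is non-decreasing.

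Let $T'<T$, and suppose that $a=\bar s(T)>b=\bar s(T')$; otherwise there is nothing left to prove. Take $s_0>a$, and use primes for the plan with horizon $T'$. Both marginal revenues start at $m$. As long as $S>S'>0$, the convexity of $s$ gives $z\ge z'$, and so $S-S'$ is non-decreasing. This persists up to $T'_0$, whence $S(T'_0)\ge a-b>0$.

If $T'_0<T'$, then $\dot S(T'_0)\ge\dot S'(T'_0-)=0$. The convex function $S$ could then never reach $0$. Therefore $T'_0=T'$, and convexity gives
$$a-b\le S(T')\le a\,(1-T'/T).$$
This is the inequality $a/T\le b/T'$. □
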